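# SOFT COMPRESSION HAS A CRITICAL POWER: BASINS OF ATTRACTION IN ROBUST OPTIMAL TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Penalized-weight robust optimal transport (PW-ROT) replaces the hard clip of the ground cost by a soft tail indexed by a power $r>1$. Its guarantees concern the global minimizer of a nonconvex criterion, and in those guarantees softness only adds bias. We ask whether descent from a random start finds the inliers when an adversary places the outliers. For location models in $\mathbb R^d$, the answer changes at $r_d=d/(d-2)$, where the cost is an affine function of the gravitational potential of a uniform ball. Let $m=\epsilon n$ of the $n$ observations be outliers, and put $\beta=(d-1)(r-1)/(r+1)$. For the point target and a distant start, the worst-case probability of missing the inliers is of order $\epsilon^\beta$ above $r_d$, exactly $\epsilon$ at $r_d$, and of order $\min\{1,m/n^\beta\}$ below $r_d$. Below the critical power, $O(n^\beta)=o(n)$ outliers can hide the inliers from every distant start. Above it, the failure probability is at most $(C_r\epsilon)^\beta$ with $C_r$ independent of the dimension. The upper bounds extend to the entropic transport criterion of any template that is small relative to the threshold, and they give exact outlier recovery for the solution found by descent. We also show that two outliers defeat iteratively reweighted means from every distant start, whereas the same iteration with halved steps tolerates a fixed fraction in high dimension.

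## 1 INTRODUCTION

Robust optimal transport (OT) limits the influence of outliers by bounding the ground cost. ROBOT clips the cost at a threshold (Mukherjee et al., 2021). PW-ROT (Anonymous, 2027) embeds this clip, as the member $r=1$, in a family $\rho_{\lambda,r}$ whose other members approach their cap polynomially. Anonymous (2027) prove that the minimum-distance estimator recovers separated outliers exactly for every $r$, and that soft powers incur a bias that the hard clip avoids.

These results describe an exact minimizer, but the criterion is minimized by local descent, and a remote outlier creates a local minimum of its own. Here softness should matter. Under the hard clip the criterion is flat away from the data. Under a soft power the inliers attract the parameter from any distance, and so do the outliers. This raises a question: *for which powers can outliers hide the inliers from descent, and how many outliers does it take?* We know of no bound on the inliers' basin of attraction that answers it.

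Our approach treats the soft tail as a force law. An observation at distance $t$ pulls with strength proportional to $t^{1-k}$, where $k=2r/(r-1)$, and $k=d$ is Newton's law. Heuristically, a cluster of mass $\mu$ overpowers the inliers within a relative distance $\mu^{1/(k-1)}$, and so intercepts a fraction $\mu^\beta$ of the incoming trajectories. The adversary should then merge the outliers if $\beta>1$ and scatter them if $\beta<1$. The difficulty is that outliers also bend trajectories, so some could focus the flow onto others, over arbitrarily many scales. We prove that such focusing changes only the constants.

**Contributions.**

1. **A sharp phase transition (Section 4.1).** We bound the failure probability of gradient flow for every $r>1$ and $d\ge2$, uniformly over outlier positions, and give matching configurations. A fixed outlier fraction is tolerated if and only if $r\ge d/(d-2)$.
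2. **An explicit bound for every outlier fraction (Section 4.1).** For the point target and $r\ge d/(d-2)$, the inliers keep an explicit positive share of the distant starts, even when they are a minority.
3. **Guarantees for computed solutions (Section 4.2).** Gradient flow from a random start recovers separated outliers exactly. In high dimension, a damped reweighting iteration reaches the inliers in logarithmically many steps.
4. **A benefit of softness (Section 4.3).** The decay exponent of the bias and the exponent of the failure probability have product $d-1$.

**Organization.** Section 2 reviews earlier work, Section 3 describes the descent field, Section 4 states the results, and Section 5 discusses limitations. Appendices A and B contain the proofs.

## 2 RELATED WORK

We review robust OT estimation, the landscapes of robust losses, and the flux arguments that our proofs build on.

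**Robust OT estimation.** Ma et al. (2026) prove consistency of minimum-ROBOT estimators. The cost family, its score, the flag rule and the soft-power bias used below are due to Anonymous (2027). Both works analyze global minimizers or near-minimizers.

**Landscapes of robust losses.** Hawkins & Olive (2002) stress that an algorithm can be far less robust than the estimator it is meant to compute. Loh (2017), Mei et al. (2018) and Hammouda et al. (2024) control nonconvex regression losses near the truth or in a bounded ball. Zhang et al. (2019) allow gross errors and obtain a unique stationary point in a ball, for a contamination level that depends on its radius. We work on all of $\mathbb R^d$, where spurious minima are unavoidable, and measure their basins. Cheng et al. (2020) and Zhu et al. (2020) obtain benign landscapes for different objectives, defined over sample weights. Graduated nonconvexity (Blake & Zisserman, 1987) changes the loss during descent.

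**Basins of Newtonian fields.** That a Newtonian source attracts a basin proportional to its mass is a consequence of Gauss's law. It underlies gradient-flow and gravitational allocation (Nazarov et al., 2007; Chatterjee et al., 2010) and Poisson flow generative models (Xu et al., 2022). Our critical case is an application of this idea. The closest work beyond the Newtonian exponent is Steinerberger (2023), who runs inverse-power gradient flows from infinity in the plane and uses the divergence theorem to bound the chance of hitting a given particle of an aggregate.

**Positioning.** Our contribution is the two-sided worst-case law for all tail exponents $k>2$ and all $d\ge2$, together with its extension to transport criteria and to a discrete iteration. The main new step is a stopping argument that reduces the focusing problem to the classical triangle inequalities in weak $L^\beta$.

## 3 THE DESCENT FIELD OF PW-ROT

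Fix $d\ge2$, $r>1$ and $\lambda>0$, and write $|\cdot|$ for the Euclidean norm. The PW-ROT cost of a displacement $x$ is
$$
\rho(|x|^2)=\begin{cases}|x|^2/r,&|x|^2\le\lambda,\\[2pt] \lambda-\frac{r-1}{r}\,\lambda\,(\lambda/|x|^2)^{1/(r-1)},&|x|^2>\lambda.\end{cases}
$$
A transport path keeps full weight exactly when its length is at most $\sqrt\lambda$. Put
$$
k=\frac{2r}{r-1}>2,\qquad \beta=\frac{d-1}{k-1},\qquad r_d=\frac d{d-2}\quad(r_2=\infty).
$$
The conditions $r>r_d$, $k<d$ and $\beta>1$ are equivalent. The weight, the score and the divergence of the score are
$$
W(x)=\min\{1,(\sqrt\lambda/|x|)^k\},\qquad \psi(x)=W(x)x,\qquad \Lambda(x)=(d-k)W(x)+k\,\mathbb 1\{|x|\le\sqrt\lambda\}.
$$

The model consists of the translates of a probability measure $\nu$, the *template*. For data $x_1,\dots,x_n$ and an entropic scale $\eta>0$, the criterion is
$$
F(\theta)=\min_\pi\Big\{\int\rho(|x_i-z-\theta|^2)\,d\pi(i,z)+\eta\,\mathrm{KL}(\pi\,\|\,\pi^0)\Big\},\tag{1}
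$$
where $\pi$ couples the uniform law on $\{1,\dots,n\}$ with $\nu$, and $\pi^0$ is the product coupling. None of our bounds depends on $\eta$. For the *point target* $\nu=\delta_0$ there is only one coupling, and $F$ is the unregularized PW-ROT criterion.

**Proposition 3.1 (Descent field).** *The minimizer $\pi_\theta$ in (1) is unique, $F$ is differentiable, and $V=-\frac r2\nabla F$ is Lipschitz. Moreover,*
$$
V(\theta)=\int\psi(x_i-z-\theta)\,d\pi_\theta,\qquad -\operatorname{div}V(\theta)\le\int\Lambda(x_i-z-\theta)\,d\pi_\theta\quad\text{for a.e. }\theta,
$$
*with equality a.e. for the point target.*

(Proof: Appendix A.1.) Re-optimizing the plan can only make the flow contract volume less. This one-sided bound is all that our upper bounds need.

**The Newtonian member.** At $r=r_d$ we have $\Lambda=d\,\mathbb 1\{|x|\le\sqrt\lambda\}$. Hence $\lambda-\rho(|x|^2)$ is a multiple of the gravitational potential of a uniform ball of radius $\sqrt\lambda$. The quadratic core is its interior potential and the soft tail is its exterior potential.

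## 4 THEORETICAL ANALYSIS

We first bound the failure probability and show that the bounds are attained. We then turn to outlier recovery and to the choice of $r$.

**Setting.** The indices split into a nonempty inlier set $\mathcal I$ and an outlier set $\mathcal O$, with $|\mathcal O|=m=\epsilon n$. Throughout we assume that, for some $\tau\le\sqrt\lambda/8$,
$$
|x_i-\theta_0|\le\tau\quad(i\in\mathcal I),\qquad \operatorname{supp}\nu\subseteq\bar B(0,\tau).\tag{2}
$$
Thus the threshold is at the scale of the inliers' reach, as in the exact-recovery results of Anonymous (2027). The template may be a point, a point cloud, or a simulated Gaussian sample.

The gradient flow $\dot\theta(s)=V(\theta(s))$ *fails* if it never enters $\mathcal K=\bar B(\theta_0,2\sqrt\lambda)$. For $L>2\sqrt\lambda$, let $p_L$ be the probability of failure when $\theta(0)$ is uniform on the sphere of radius $L$ about $\theta_0$. Corollary 4.4 removes this centering. The outliers may depend on the inliers and on $L$, but they are placed before the start is drawn. Constants $c,C>0$ depend **only on $r$** and may change from line to line.

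### 4.1 The basin of the inliers

**Theorem 4.1 (Arbitrary outliers).** *For every template satisfying (2) and every outlier configuration:*

*(a) If $r>r_d$, then $p_L\le(C\epsilon)^\beta$ for every $L$.*

*(b) If $r=r_d$, then $\limsup_{L\to\infty}p_L\le C\epsilon$, with $C=1$ for the point target.*

*(c) If $r<r_d$, then $p_L\le C\,m/n^\beta$ for every $L$.*

**Theorem 4.2 (The bounds are attained).** *Let $1\le m\le n/2$, and fix any inliers satisfying (2). For every sufficiently large $D$, the outliers can be placed in $\bar B(\theta_0,D)$ so that the following holds for the point target.*

*(a) If $r>r_d$, then $p_L\ge(c\epsilon)^\beta$ for all $L\ge2D$.*

*(b) If $r=r_d$, then $p_L\to\epsilon$ as $L\to\infty$.*

*(c) If $r<r_d$, then $p_L\ge c\min\{1,m/n^\beta\}$ for all $L\ge2D$.*

*Moreover, if $r<r_d$ and $m\ge Cn^\beta$, they can be placed so that, for every template satisfying (2), no trajectory starting outside $B(\theta_0,D)$ enters $B(\theta_0,D/2)$.*

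**What Theorems 4.1 and 4.2 say.** (Proofs: Appendices B.1 and B.2.) Above the critical power, a single cluster is the worst configuration, up to a constant factor in $\epsilon$. Since $C$ does not depend on $d$, failure is exponentially rare in the dimension for every fixed $\epsilon<1/C$, however large $n$ is. Below the critical power, order $n^\beta$ outliers are necessary and sufficient to screen off the inliers. These outliers form a vanishing fraction of the sample and can be arbitrarily remote, which is the most favorable situation for the global minimizer.

Theorem 4.1(a) is informative only for small $\epsilon$. The next bound has explicit constants and covers every fraction.

**Theorem 4.3 (No fraction of outliers hides the inliers).** *For the point target, $r\ge r_d$, every $\epsilon<1$ and every outlier configuration,*
$$
\liminf_{L\to\infty}\,(1-p_L)\ \ge\ (1-\epsilon)^{\gamma}\,e^{-2(d-k)\tau/\sqrt\lambda},\qquad \gamma=\frac{d-2}{k-2}.
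$$

**What Theorem 4.3 says.** (Proof: Appendix B.3.) Screening is impossible from the critical power onward. For example, with $d=5$, $r=2$ and $30\%$ outliers in any positions, at least $45\%$ of the distant starts reach $\mathcal K$.

### 4.2 Exact recovery and a discrete solver

PW-ROT flags $x_i$ at a parameter $\theta$ when $\nu\{z:|x_i-z-\theta|^2\le\lambda\}<\alpha$, for a level $\alpha\in(0,1]$.

**Corollary 4.4 (Exact recovery by descent).** *Let the inliers be i.i.d. $\mathcal N(\theta_0,I_d)$. Put $\tau=\sqrt d+2\sqrt{\log n}$ and $\lambda=64\tau^2$, and let $\operatorname{supp}\nu\subseteq\bar B(0,\tau)$. Suppose that $r>r_d$, $\epsilon<1/2$, and all outliers lie at distance at least $D\ge8\sqrt\lambda$ from $\theta_0$. Draw $\theta(0)\sim\mathcal N(\theta_1,L^2I_d)$ independently of the data, for any fixed $\theta_1$. With probability at least*
$$
1-\frac1n-(C\epsilon)^\beta-\frac{|\theta_1-\theta_0|}{2L},
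$$
*the set flagged at $\theta(s)$ equals $\mathcal O$ for all large $s$. For the point target, on the same event,*
$$
\limsup_{s\to\infty}|\theta(s)-\bar x_{\mathcal I}|\le\frac{\epsilon}{1-\epsilon}\sqrt\lambda\,\Big(\frac{\sqrt\lambda}{D-\sqrt\lambda}\Big)^{k-1},
$$
*where $\bar x_{\mathcal I}$ is the inlier mean.*

(Proof: Appendix B.4.) For the point target, the usual solver iterates the reweighted mean
$$
M(\theta)=\frac{\sum_iW(x_i-\theta)\,x_i}{\sum_iW(x_i-\theta)}.
$$

**Theorem 4.5 (Halved steps and full steps).** *Consider the point target.*

*(a) Let $d>k+2$, let $\theta^{(0)}$ be uniform on the sphere of radius $L$ about $\theta_0$, and let $\theta^{(l+1)}=\frac12\big(\theta^{(l)}+M(\theta^{(l)})\big)$. For every outlier configuration, with probability at least $1-(C\epsilon)^{(d-1)/(k+1)}$,*
$$
|\theta^{(l)}-\theta_0|\le\sqrt\lambda/2\qquad\text{for all }l\ge\log_2(L/\sqrt\lambda)+C.
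$$

*(b) Let $\theta^{(l+1)}=M(\theta^{(l)})$ and $m=2$. For every $d$, every $r>1$ and every large $D$, the two outliers can be placed so that, from every sufficiently distant start, no iterate enters $B(\theta_0,D/2)$.*

**What Theorem 4.5 says.** (Proof: Appendix B.5.) From far away, a full step lands near the sample mean, which the adversary controls. A halved step keeps the random direction of the start, which the adversary cannot anticipate.

### 4.3 The role of $r$

The bias caused by one-sided outliers at distance $D$ has exact order $D^{-(k-1)}$ (Anonymous, 2027, Proposition E.11). The failure exponent is $\beta=(d-1)/(k-1)$, so improving either exponent worsens the other. Within the family, the fastest bias decay compatible with a fixed outlier fraction under random starts is $D^{-(d-1)}$, attained at $r=r_d$. For the point target in $d=5$, the dimension of that paper's experiments, the trade-off reads:

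| power $r$ | order of the bias | worst-case failure probability, distant start |
|---|---|---|
| $3/2$ | $D^{-5}$ | $\asymp\min\{1,m/n^{4/5}\}$ |
| $5/3$ | $D^{-4}$ | $\epsilon$ |
| $2$ | $D^{-3}$ | $\asymp\epsilon^{4/3}$ |
| $3$ | $D^{-2}$ | $\asymp\epsilon^{2}$ |

The default $r=2$, recommended there on empirical grounds, can be screened for $d\le3$, is critical for $d=4$, and is supercritical for $d\ge5$.

## 5 LIMITATIONS AND CONCLUSION

**Limitations.** The results cover location models with bounded templates and exact gradients. They concern uninformed starts, and a start at the coordinate-wise median avoids our constructions. We have not optimized $C$. In particular, we do not prove that the failure probability vanishes as $d\to\infty$ for every $\epsilon<1/2$, or that a single cluster is exactly the worst case above $r_d$. The exponent in Theorem 4.5(a) is not claimed to be sharp.

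**Conclusion.** The soft tail that biases PW-ROT also lets descent find the inliers from afar. It does so against a fixed fraction of adversarial outliers exactly when the tail decays no faster than the Newtonian potential.

## A NOTATION AND AUXILIARY RESULTS

This appendix proves Proposition 3.1 and four lemmas. By translation and scaling, we take $\theta_0=0$ and $\lambda=1$ in both appendices, so that $W(x)=\max(1,|x|)^{-k}$.

We write $y=t\omega$ with $t=|y|$. The uniform law on $\mathbb S^{d-1}$ is $\sigma$, and the area of $\mathbb S^{d-1}$ is $\Omega_d$. A cap of angular radius $\varphi\le\pi$ has measure $\int_0^\varphi\sin^{d-2}\big/\int_0^\pi\sin^{d-2}$. Concavity of the sine and the bound $\int_0^\pi\sin^{d-2}\ge2/(d-1)$ give
$$
(\varphi/\pi)^{d-1}\le\sigma(\text{cap})\le\varphi^{d-1}.\tag{3}
$$

### A.1 Proof of Proposition 3.1

Differentiation gives $\nabla_x\rho(|x|^2)=\frac2r\psi(x)$. The Jacobian of $\psi$ is $I$ inside the unit ball and $W(x)(I-kxx^\top/|x|^2)$ outside it. Hence $|\psi|\le1$, $\psi$ is Lipschitz, and off the unit sphere $D\psi\preceq I$ and $\operatorname{div}\psi=\Lambda$.

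Let $f_\theta(i,z)=\rho(|x_i-z-\theta|^2)$, and let $\mathcal F_\theta(\pi)$ be the objective in (1). Up to a constant, $\mathcal F_\theta$ is $\eta$ times the divergence from a Gibbs measure. The couplings form a convex set that is closed in total variation. By Csiszár (1975, Theorems 2.1 and 2.2), a minimizer $\pi_\theta$ exists and every coupling satisfies $\mathcal F_\theta(\pi)\ge F(\theta)+\eta\,\mathrm{KL}(\pi\|\pi_\theta)$. This gives uniqueness. Adding this inequality at $\theta$ and at $\theta'$ and using Pinsker's inequality,
$$
\eta\|\pi_\theta-\pi_{\theta'}\|_1^2\le\int(f_\theta-f_{\theta'})\,d(\pi_{\theta'}-\pi_\theta)\le\tfrac2r|\theta-\theta'|\,\|\pi_\theta-\pi_{\theta'}\|_1 .
$$
So $\theta\mapsto\pi_\theta$ is Lipschitz in total variation. The difference $F(\theta')-F(\theta)$ lies between $\int(f_{\theta'}-f_\theta)\,d\pi_{\theta'}$ and $\int(f_{\theta'}-f_\theta)\,d\pi_\theta$. This yields the formula for $V$, and $V$ is therefore Lipschitz.

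The function $\theta'\mapsto\mathcal F_{\theta'}(\pi_\theta)$ touches $F$ from above at $\theta$, so its symmetric second differences at $\theta$ dominate those of $F$. The second difference quotients of $\frac r2\rho(|x|^2)$ are bounded. Their sum over the coordinate directions tends to $\Lambda(x)$ off the unit sphere, and is at most $d=\Lambda(x)$ on it. At every point where $V$ is differentiable, the reverse Fatou lemma gives the divergence bound. For the point target, equality follows by direct differentiation. □

### A.2 Radial speed and flux

Define the normalized inward speed and the normalized loss of flux by
$$
R(y)=-t^{k-1}\,\omega\cdot V(y),\qquad S(y)=-t^d\operatorname{div}\big(|y|^{k-d}V(y)\big).
$$
For a path $(i,z)$ write $w=x_i-z$. By (2), every inlier path has $|w|\le1/4$.

**Lemma A.1 (Pointwise estimates).** *Let $t\ge2$ and $a=\frac78(8/9)^k$.*

*(a) If $|w|\le1/4$, then $-t^{k-1}\omega\cdot\psi(w-y)\ge a$, $\ t^{k-1}|\psi(w-y)|\le C$ and $t^kW(w-y)\le C$.*

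*(b) For a.e. $y$, $S(y)\le Cd\int|w|\,t^{k-1}W(w-y)\,d\pi_y$. For the point target, the same bound holds for $|S(y)|$.*

*Proof.* Part (a) follows from $\frac78t\le-\omega\cdot(w-y)\le|w-y|\le\frac98t$.

For (b), expand $S=-t^k\operatorname{div}V+(d-k)t^{k-2}\,y\cdot V$. By Proposition 3.1, $S$ is at most the $\pi_y$-integral of
$$
(d-k)\,t^{k-2}W(w-y)\,y\cdot w+k\,t^k\,\mathbb 1\{|w-y|\le1\},
$$
with equality for the point target. If $|w-y|\le1$, then $W(w-y)=1$ and $t\le2|w|$. The expression is therefore at most $(|d-k|+2k)|w|t^{k-1}W(w-y)$ in absolute value. □

We use Liouville's formula in its standard form for Lipschitz fields (see Ambrosio & Crippa, 2014). Let $J$ be locally Lipschitz with flow $\phi_s$, and transversal to a sphere about $0$. The map $(s,y)\mapsto\phi_s(y)$, with $y$ on that sphere, is locally bi-Lipschitz. Its Jacobian, which is the flux carried by the stream tube of $y$, is a.e.
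$$
g_s(y)=|J(y)\cdot\omega|\,\exp\int_0^s\operatorname{div}J(\phi_{s'}(y))\,ds'.\tag{4}
$$
In particular, almost every trajectory spends zero time in a given null set.

**Lemma A.2 (Distortion of solid angle).** *Consider the trajectories of $V$ along which $R>0$ between radii $t_1<t_2$. The map from the direction at radius $t_2$ to the direction at radius $t_1$ is injective and locally bi-Lipschitz. Its Jacobian is a.e.*
$$
\frac{R(t_2)}{R(t_1)}\exp\Big(-\int_{t_1}^{t_2}\frac SR\,\frac{dt}t\Big),
$$
*where $R$ and $S$ are evaluated along the trajectory.*

*Proof.* Uniqueness of solutions and transversality give the first claim. The field $J=|y|^{k-d}V$ has the same trajectories as $V$, and its inward flux through a sphere is $\Omega_dR\,d\sigma$. Along its flow, $ds=t^{d-1}|dt|/R$ and $\operatorname{div}J=-t^{-d}S$. Apply (4). □

**Lemma A.3 (Gauss bound).** *Let $J=\chi V$ with $\chi>0$ locally Lipschitz, and suppose that $t^{d-1}J(t\omega)\to-\omega$ uniformly as $t\to\infty$. For every closed ball $K$,*
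$$
\limsup_{L\to\infty}\ \mathbb P(\text{the flow from radius }L\text{ never meets }K)\le\frac1{\Omega_d}\int_{\mathbb R^d\setminus K}(\operatorname{div}J)^- .
$$

*Proof.* For large $L$, the field points strictly inward on the sphere of radius $L$. Let $E$ be the set of points of this sphere whose trajectories avoid $K$. The map $(s,y)\mapsto\phi_s(y)$ sends $(0,\infty)\times E$ injectively into $B(0,L)\setminus K$. Hence $\int_0^\infty\!\int_Eg_s<\infty$, and $\int_Eg_s\to0$ along a sequence of times. For every $s$, formula (4) and a change of variables give
$$
\int_Eg_0-\int_Eg_s=-\int_0^s\!\!\int_E\operatorname{div}J(\phi_{s'})\,g_{s'}\le\int_{\mathbb R^d\setminus K}(\operatorname{div}J)^-.
$$
Finally, $\int_Eg_0=(1+o(1))\,\Omega_d\,\sigma(E/L)$. □

### A.3 Sums of heavy-tailed variables

The following facts about weak $L^q$ are classical (see Grafakos, 2014, Chapter 1). No independence is assumed.

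**Lemma A.4.** *Let $X_1,\dots,X_m\ge0$ satisfy $\mathbb P(X_j\ge\xi)\le(C_0/\xi)^q$ for all $\xi>0$. For $\kappa\in(0,1]$, put $p=\mathbb P(\sum_jX_j\ge\kappa n)$. Then*
$$
p\le\Big(\frac q{q-1}\,\frac{C_0m}{\kappa n}\Big)^q\quad(q>1),\qquad p\le\frac{C_0^q}{\kappa(1-q)}\,\frac m{n^q}\quad(0<q<1).
$$

*Proof.* Let $E$ be the event in question. If $q>1$, then
$$
\kappa np\le\sum_j\mathbb E[X_j\mathbb 1_E]\le m\int_0^\infty\min\{p,(C_0/\xi)^q\}\,d\xi=m\,\frac q{q-1}\,C_0\,p^{1-1/q}.
$$
If $q<1$, note that $\sum_j\min(X_j,n)\ge\kappa n$ on $E$ and that $\mathbb E\min(X_j,n)\le C_0^qn^{1-q}/(1-q)$. Apply Markov's inequality. □

We use $q=(d-1)/(k\pm1)$. Since $d$ is an integer, the factors $q/(q-1)$ and $1/(1-q)$ are bounded, on their respective ranges, in terms of $r$ alone.

## B PROOFS OF THE MAIN-TEXT RESULTS

### B.1 Proof of Theorem 4.1

For (a) and (c), we stop each trajectory once it has come close to too many outliers. Up to that time the flow has bounded distortion, which in turn makes close approaches unlikely.

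*Step 1 (stopping).* For $j\in\mathcal O$ define the relative distance, its running minimum, and the total exposure:
$$
b_j(y)=\frac{\max(1,|x_j-y|)}{|y|},\qquad B_j(s)=\min\Big\{1,\min_{s'\le s}b_j(\theta(s'))\Big\},\qquad A(s)=\frac1n\sum_{j\in\mathcal O}B_j(s)^{1-k}.
$$
The function $A$ is continuous, nondecreasing and at least $\epsilon$. Put $\kappa=2^{-k-1}a$. Let $T$ be the first time at which $|\theta(s)|=2$ or $A(s)\ge\kappa$; it may be zero.

Suppose $T>0$. Then $\epsilon\le1/2$, and $A\le\kappa$ up to time $T$. For $|z|\le1/8$,
$$
\max(1,|x_j-z-y|)\ge\tfrac12\,t\,b_j(y).\tag{5}
$$
The outliers therefore contribute a vector of norm at most $2^{k-1}A\le a/4$ to $t^{k-1}V$. By Lemma A.1(a), up to time $T$,
$$
R\ge a/4,\qquad t^{k-1}|V|\le C.\tag{6}
$$
Thus $T<\infty$, and the trajectory can be parametrized by its decreasing radius $t$, with $|d\theta/dt|\le C$.

Put $B_j=B_j(T)$. Whether or not $T=0$, failure implies
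$$
\sum_{j\in\mathcal O}B_j^{1-k}\ge\kappa n.\tag{7}
$$

*Step 2 (bounded distortion).* By Lemma A.1 and (5),
$$
S(y)\le Cd\Big(\frac1t+\frac1n\sum_{j\in\mathcal O}\frac{1+|x_j|}{t}\,b_j(y)^{-k}\Big)\quad\text{a.e.}
$$
Along the stopped trajectory, $b_j\ge\max\{B_j,|1-v|\}$ with $v=|x_j|/t$. If $|x_j|\ge1$, substituting $v$ for $t$ gives
$$
\int\frac{1+|x_j|}{t}\,b_j^{-k}\,\frac{dt}t\le2\int_0^\infty\max\{B_j,|1-v|\}^{-k}\,dv\le CB_j^{1-k}.
$$
If $|x_j|<1$, then $b_j\ge1/2$, and the integral is at most $C\le CB_j^{1-k}$. Hence, when $T>0$,
$$
\int S^+\,\frac{dt}t\le Cd\,(1+A(T))\le Cd .
$$
By (6) and Lemma A.2, the map from the initial direction to the direction $\omega(t)$ at radius $t$ has Jacobian at least $e^{-Cd}$ on the starts that reach radius $t$ by time $T$. The area formula gives, for every fixed $t\in[2,L]$ and every Borel set $G$,
$$
\mathbb P\big(\text{radius }t\text{ is reached by time }T\text{ and }\omega(t)\in G\big)\le e^{Cd}\,\sigma(G).\tag{8}
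$$
For $t=L$ this is trivial, and it includes the starts with $T=0$.

*Step 3 (close approaches).* Fix $j$ and $b\le1/4$, and suppose $B_j\le b$. Then $|\theta(s)-x_j|\le b|\theta(s)|$ for some $s\le T$, so
$$
(1-b)|x_j|\le|\theta(s)|\le t^*:=\min\{L,(1+2b)|x_j|\}.
$$
The trajectory has crossed the deterministic radius $t^*$ by time $s$. Since $t^*-|\theta(s)|\le3b|x_j|$ and $|d\theta/dt|\le C$, the crossing point is within $Cb|x_j|$ of $x_j$. (If $T=0$, the crossing point is $\theta(s)$ itself.) Hence $\omega(t^*)$ lies in a cap of angular radius $Cb$ about $x_j/|x_j|$. By (3), (8) and $d\le2(d-1)$,
$$
\mathbb P(B_j\le b)\le(Cb)^{d-1}.
$$
With $C\ge4$, this holds for all $b>0$.

*Step 4 (summation).* The variables $X_j=B_j^{1-k}$ satisfy $\mathbb P(X_j\ge\xi)\le(C/\xi)^\beta$. Parts (a) and (c) follow from (7) and Lemma A.4.

*The critical case.* Let $k=d$. Then Lemma A.3 applies to $J=V$ and $K=\mathcal K$. Outside $\mathcal K$, Proposition 3.1 gives
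$$
(\operatorname{div}V)^-(y)\le\frac dn\sum_{j\in\mathcal O}\mathbb 1\{|x_j-y|\le9/8\}.
$$
The integral of the right side is $(9/8)^k\epsilon\,\Omega_d$. For the point target, $9/8$ may be replaced by $1$. This proves (b). □

**Interpretation.** Steps 1–3 are the same for all powers. The phase transition enters only in Step 4, where weak $L^\beta$ is normable for $\beta>1$ and not for $\beta<1$.

### B.2 Proof of Theorem 4.2

We place outliers at sites $De_1,\dots,De_N$ with $|e_j|=1$, and put any unused outliers at $0$. The latter and the inliers form the *central mass*, which is at least $1/2$ and obeys Lemma A.1(a).

Except in part (b), we divide all lengths by $D$ and multiply $V$ by $D^{k-1}$. This leaves $R$ and $S$ unchanged. For the point target, a unit mass at $x$ now exerts the force $(x-y)|x-y|^{-k}$ whenever $|x-y|\ge1/D$.

When $r<r_d$ we have $d<k$, so dimensional constants are bounded in terms of $r$. For $\delta\le1$, a maximal $\delta$-separated subset of the sphere then has between $c\delta^{1-d}$ and $C\delta^{1-d}$ points. At most $C(1+h/\delta)^{d-1}$ of them lie in any ball of radius $h$. Summing over dyadic shells gives, for $q\in\{k-1,k\}$, every $y$ and every $h>0$,
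$$
\sum_{j:\,|e_j-y|\ge h}|e_j-y|^{-q}\le C\,h^{-q}(1+h/\delta)^{d-1}.\tag{9}
$$

*Parts (a) and (c).* Each site carries mass $\mu$, and we put $\delta=\mu^{1/(k-1)}$. In (a), take $N=1$ and $\mu=\epsilon$. In (c), take $\mu=1/n$, and use as many points of a maximal $\delta$-separated set as $m$ allows. Then $N\ge c\min\{m,n^\beta\}$.

We first construct traps. Let $\varrho\le1/4$ and $D\ge2/(\varrho\delta)$. On the boundary of $B(e_j,\varrho\delta)$, site $j$ pulls inward with strength $\varrho^{1-k}$. The central mass contributes at most $C$. In (c), the other sites contribute at most $C\mu\delta^{1-k}=C$, by (9). Fix $\varrho$, depending only on $r$, so small that the pull of site $j$ dominates. Each of these balls is then forward invariant.

On the sphere of radius $t_1=1+\varrho\delta/2$, the balls contain the disjoint caps $\{|\omega-e_j|<\varrho\delta/2\}$. By (3), these caps have total measure at least $N(c\delta)^{d-1}$.

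We now follow the caps backward. For $t\ge t_1$, every site pulls inward radially, so $R\ge a/2$. By Lemma A.1(b),
$$
|S(y)|\le Cd\Big(\frac1t+\mu\,t^{k-1}\sum_j|e_j-y|^{-k}\Big).
$$
For $t\ge2$ this is at most $Cd/t$, and also $R\le C$. For $t\le2$, put $h=t-1$. The sum is at most $h^{-k}$ in (a), and at most $Ch^{-k}(1+h/\delta)^{d-1}$ in (c), where $k>d$. In both cases its integral over $h\ge\varrho\delta/2$ is at most $C\delta^{1-k}=C/\mu$. Hence $\int_{t_1}^\infty|S|\,dt/t\le Cd$.

By Lemma A.2, the backward image of the caps on any sphere of radius at least $2$ has measure at least
$$
e^{-Cd}N(c\delta)^{d-1}\ge N(c\mu)^\beta .
$$
All these starts fail, which proves (a) and (c).

*Screening.* Let $r<r_d$ and $\delta=\kappa n^{-1/(k-1)}$, with $\kappa\le1/2$ to be chosen. Put one outlier at each point of a maximal $\delta$-separated set. This uses at most $C\kappa^{1-d}n^\beta$ outliers. At $y=(1-\delta)\omega$,
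$$
(e_j-y)\cdot\omega=\delta-\tfrac12|e_j-\omega|^2 .
$$
Consider the sum $\sum_j(e_j-y)\cdot\omega\,|e_j-y|^{-k}$. By maximality some site has $|e_j-\omega|\le\delta$, and its term is at least $2^{-k-1}\delta^{1-k}$. A term is negative only if $|e_j-\omega|>\sqrt{2\delta}$. In that case $|e_j-y|\ge|e_j-\omega|/2$, so the term has size at most $C|e_j-\omega|^{1-k}$. By (9) with $h=\sqrt\delta$, the negative terms total at most $C\delta^{1-k}\delta^{(k-d)/2}$.

For small $\kappa$, the outward component of the field on the sphere of radius $1-\delta$ is therefore at least
$$
2^{-k-2}\,\delta^{1-k}/n-C=2^{-k-2}\kappa^{1-k}-C\ge1 .
$$
A template moves each source by at most $1/(8D)$, so for large $D$ this component stays positive, whatever the coupling. No trajectory can cross this sphere inward.

*Part (b).* Return to the original units, and put all outliers at one point $x$ with $|x|=D$. For large $D$, the field points inward on the boundaries of both $\mathcal K$ and $K=\bar B(x,2)$. Hence no trajectory meets both balls. Outside $K$, the integral of $(\operatorname{div}V)^-$ is $(1-\epsilon)\Omega_d$. Lemma A.3 gives $\liminf_Lp_L\ge\epsilon$, and Theorem 4.1(b) gives the reverse bound. □

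### B.3 Proof of Theorem 4.3

The proof rescales $V$ so that its divergence is nonpositive. It is an instance of the classical fact that concave increasing functions of superharmonic functions are superharmonic.

Let $u(x)=\frac r{r-1}\big(1-\rho(|x|^2)\big)$. Thus $u=|x|^{2-k}$ for $|x|\ge1$, and $u=\frac k2-\frac{k-2}2|x|^2$ for $|x|\le1$. Also $\nabla u=-(k-2)\psi$ and $|\psi|\le u$. Put
$$
U(y)=\frac1n\sum_iu(y-x_i),\qquad J=U^{\gamma-1}V .
$$
Since $(k-2)(\gamma-1)=d-k$, we have $t^{d-1}J(t\omega)\to-\omega$ uniformly. Since $\nabla U=(k-2)V$,
$$
-\operatorname{div}J=U^{\gamma-1}\Big(-\operatorname{div}V-(d-k)\frac{|V|^2}{U}\Big).
$$
By Cauchy–Schwarz, $|V|^2/U\le\frac1n\sum_i(|\psi|^2/u)(y-x_i)$. As $d\ge k$, it follows that a.e.
$$
-\operatorname{div}J\ge U^{\gamma-1}\,\frac1n\sum_iQ(y-x_i),\qquad Q=\Lambda-(d-k)\frac{|\psi|^2}u .\tag{10}
$$
The function $Q$ vanishes outside the unit ball and is at least $k$ inside it. So $\operatorname{div}J\le0$, and the divergence theorem gives $\int_{\mathbb R^d}(-\operatorname{div}J)=\Omega_d$. Likewise $u^{\gamma-1}Q=\operatorname{div}(u^{\gamma-1}\psi)$, so $\int u^{\gamma-1}Q=\Omega_d$.

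The function $\log u$ is $(k-2)$-Lipschitz, and any two inliers are within $2\tau$ of each other. For each $i\in\mathcal I$, therefore,
$$
U(y)\ge(1-\epsilon)\,e^{-2(k-2)\tau}\,u(y-x_i).
$$
Keep only the inlier terms in (10). Their supports lie in $\mathcal K$, and $\gamma\ge1$, so
$$
\int_{\mathcal K}(-\operatorname{div}J)\ge(1-\epsilon)^\gamma e^{-2(d-k)\tau}\,\Omega_d .
$$
Subtracting this from the total $\Omega_d$ and applying Lemma A.3 proves the theorem. □

### B.4 Proof of Corollary 4.4

Gaussian concentration and a union bound give (2) with probability at least $1-1/n$. Condition on such data. A Gaussian start centered at $\theta_0$ is a mixture of uniform laws on spheres, so Theorem 4.1(a) applies to it. Moving the center to $\theta_1$ changes the law by at most $|\theta_1-\theta_0|/(2L)$ in total variation. It remains to follow a trajectory that has entered $\mathcal K$, and we again use units with $\lambda=1$.

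For $1/2\le t\le2$, each inlier path has inward radial pull at least $(t-\frac14)\max(1,t+\frac14)^{-k}$. This function of $t$ is unimodal, so it is at least
$$
\min\{\tfrac14,\tfrac74(4/9)^k\}>5^{1-k}.
$$
Each outlier path has length above $5$ and pulls with strength at most $5^{1-k}$. Since $\epsilon<1/2$, the trajectory enters $\bar B(0,1/2)$ and stays there. In that ball every inlier path has length at most $3/4$ and every outlier path has length above $1$, so the flags are exact.

For the point target, in the same ball, $V(\theta)$ equals $(1-\epsilon)(\bar x_{\mathcal I}-\theta)$ plus a vector of norm at most $\epsilon(D-1)^{1-k}$. Grönwall's inequality gives the error bound. □

### B.5 Proof of Theorem 4.5

*Part (a).* We follow Appendix B.1, with a bi-Lipschitz estimate in place of Liouville's formula. Let $\kappa\le1/2$ be a small constant depending on $r$. The constants in Steps 1 and 2 do not depend on $\kappa$.

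Put $t_l=2^{-l}L$, and let $l^*$ be the first index with $t_{l^*}\le1/\kappa$. For every observation $i$ define
$$
\zeta_l=\theta^{(l)}/t_l,\qquad v_{il}=x_i/t_l,\qquad b_{il}=\max\{1/t_l,\,|v_{il}-\zeta_l|\}.
$$
Then $\zeta_0=\omega$ is uniform on the sphere, and the iteration reads
$$
\zeta_{l+1}=\zeta_l+\frac{Y_l}{Z_l},\qquad Y_l=\frac1n\sum_iv_{il}\,b_{il}^{-k},\qquad Z_l=\frac1n\sum_ib_{il}^{-k}.
$$
Let
$$
B_j(l)=\min\{1,b_{j0},\dots,b_{jl}\},\qquad A(l)=\frac1n\sum_{j\in\mathcal O}B_j(l)^{-k-1},\qquad G_l=\frac1n\sum_i|v_{il}|\big(b_{il}^{-k}+b_{il}^{-k-1}\big).
$$
For $l\le l^*$, call a start *alive at $l$* if $A(l')<\kappa$ for all $l'<l$.

*Step 1 (localization).* We show by induction that a start alive at $l$ satisfies
$$
\sum_{l'<l}G_{l'}\le C\kappa,\qquad|\zeta_l-\omega|\le1/2.\tag{11}
$$
This is trivial for $l=0$. Let $l\ge1$, so that $\epsilon<1/2$, and assume $1/2\le|\zeta_{l'}|\le3/2$ for all $l'<l$.

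Inliers then have $b_{il'}\in[1/4,2]$. Hence $Z_{l'}\ge c$, and the inliers contribute at most $C\sum_{l'<l}1/t_{l'}\le C\kappa$ to the sum in (11).

For an outlier $j$, the number $|v_{jl'}|$ doubles at each step. The steps with $|v_{jl'}|\le3$ contribute at most $12B_j(l-1)^{-k-1}/n$. At the other steps $b_{jl'}\ge|v_{jl'}|/2$, and their contributions are bounded by a geometric series with sum at most $C/n$. The outliers thus contribute at most $CA(l-1)\le C\kappa$ in total.

Finally, $|Y_{l'}|/Z_{l'}\le CG_{l'}$. For small $\kappa$ this gives (11).

*Step 2 (starts stay apart).* Take two starts alive at $l$, and mark the second with a tilde. At any step before $l$, each $b_i$ is a $1$-Lipschitz function of $\zeta$, so
$$
|b_i^{-k}-\tilde b_i^{-k}|\le k\,|\zeta-\tilde\zeta|\,\big(b_i^{-k-1}+\tilde b_i^{-k-1}\big).
$$
Therefore $|Y-\tilde Y|\le k(G+\tilde G)|\zeta-\tilde\zeta|$. Since $\frac1n\sum_ib_i^{-k-1}\le4^{k+1}+\kappa$ for both starts, also $|Z-\tilde Z|\le C|\zeta-\tilde\zeta|$. With $|\tilde Y|\le\tilde G$ and $Z,\tilde Z\ge c$, these give
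$$
|Y/Z-\tilde Y/\tilde Z|\le C(G+\tilde G)\,|\zeta-\tilde\zeta| .
$$
Multiplying over the steps and using (11), for small $\kappa$,
$$
|\zeta_l-\tilde\zeta_l|\ge(1-C\kappa)|\omega-\tilde\omega|\ge\tfrac12|\omega-\tilde\omega|.\tag{12}
$$
We now fix $\kappa$.

*Step 3 (close approaches).* Let $X_j$ be the maximum of $1$ and the values $b_{jl}^{-k-1}$ over the indices $l<l^*$ at which the start is alive. For $b\le1/4$, an alive start with $b_{jl}\le b$ has $|v_{jl}|\in[1/4,7/4]$. This leaves at most three values of $l$. For each of them, (12) shows that such starts form a set of diameter at most $4b$. By (3),
$$
\mathbb P(X_j\ge\xi)\le(C/\xi)^{(d-1)/(k+1)}\qquad\text{for all }\xi>0 .
$$
If a start is not alive at $l^*$, the first index with $A(l)\ge\kappa$ shows that $\sum_jX_j\ge\kappa n$. Since $d>k+2$, Lemma A.4 bounds the probability of this event by $(C\epsilon)^{(d-1)/(k+1)}$.

*Step 4 (final approach).* A start alive at $l^*\le\log_2L$ has $|\theta^{(l^*)}|\le2/\kappa$. For $|y|\le2/\kappa$, every inlier has weight at least $c$, and every outlier satisfies $|x_j|W(x_j-y)\le1+|y|$. Hence $|M(y)|\le1/8+C\epsilon$. We may assume $C\epsilon\le1/8$, because otherwise the claimed probability bound is vacuous once its constant is enlarged. Then
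$$
|\theta^{(l+1)}|\le\tfrac12|\theta^{(l)}|+\tfrac18\qquad\text{for all }l\ge l^*.
$$
After at most $C$ further steps, the iterates lie in $\bar B(0,1/2)$ and remain there.

*Part (b).* Put one outlier at a point $x$ with $|x|=D$, and the other at $(n-1)x-\sum_{i\in\mathcal I}x_i$. The sample mean is then $x$. Since $n\ge3$, for large $D$ all other observations are at distance at least $D/2$ from $x$. For $y\in\bar B(x,1)$, the observation $x$ has weight $1$, so
$$
|M(y)-x|\le\sum_i|x_i-x|\,W(x_i-y)\le CnD^{1-k}\le1 .
$$
Thus $M$ maps $\bar B(x,1)$ into itself. As $|y|\to\infty$, all ratios of weights tend to $1$, so $M(y)\to x$ uniformly. Every sufficiently distant start enters $\bar B(x,1)$ in one step and never leaves it. □
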